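# A short proof of augmented doubly robust post-imputation inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proteomic measurements are often missing, and tests that treat imputed values as observed can be invalid. Moon, Du, Lei and Roeder address this by regressing doubly robust pseudo-outcomes on the covariates of interest. Their main theorem states that the resulting estimator is asymptotically normal and that its sandwich covariance estimator is consistent. In this paper, we give a short proof of both conclusions under the original assumptions. The error of a pseudo-outcome is a product of two conditionally independent factors, so its bias and the limiting variance can be read off directly. One second-moment calculation then controls the effect of nuisance estimation on both the coefficients and the standard errors. Beyond elementary inequalities, we use only the law of large numbers, the i.i.d. central limit theorem and Slutsky's lemma.

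*Keywords:* proteomic data, post-imputation inference, double robustness, sandwich estimator.

## 1. Introduction

A mass spectrometry experiment records the abundances of many peptides, but any one peptide may go unrecorded in a large share of the samples. Because abundances are correlated, the other peptides help to predict the missing values. Using these predictions as if they were measurements, however, carries the imputation error into the subsequent test.

Moon et al. (2025) correct the predictions by inverse probability weighting and then apply least squares. Their imputation model uses both the covariates and the other peptides, while their propensity model uses only the covariates. Their p-values rest on their Theorem 2.3, which gives the limiting distribution of the estimator and the consistency of its estimated covariance. Their proof splits the nuisance error into three sums, treats each separately, and then starts a second argument for the covariance.

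In this paper, we prove that theorem with a single remainder bound. The difference between a pseudo-outcome and the true outcome is a weighting error multiplied by an imputation error. Given the covariates, these factors are independent, so their conditional moments multiply. We collect the entire effect of nuisance estimation in one nonnegative random variable and compute its conditional expectation. Normality then follows from Slutsky's lemma, and covariance consistency from the triangle inequality.

**Other related works.** The pseudo-outcome goes back to Robins, Rotnitzky and Zhao (1994) and Scharfstein, Rotnitzky and Robins (1999). Writing its error as a product is a textbook explanation of double robustness (Tsiatis, 2006), and products of conditionally independent residuals also underlie the test of Shah and Peters (2020). The covariance estimator is that of White (1980).

The closest proofs are those for double machine learning (Chernozhukov et al., 2018; Kennedy, 2022; Chernozhukov, Newey and Singh, 2023). From them we take the ideas of conditioning on the training sample and comparing the estimated score with the oracle score in mean square; see Aradillas Fernandez et al. (2026) for a recent use of such a comparison. Semenova and Chernozhukov (2021) study least squares on doubly robust signals, including missing outcomes, with a growing number of regressors. Egami et al. (2023) treat known propensity scores. We invoke no result from these works.

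Section 2 introduces the product representation and states the main theorem, together with its two companion results on consistency and efficiency. Section 3 compares the argument with earlier ones. Appendix A contains all proofs. Theorem numbers agree with those in the arXiv version of Moon et al. (2025), to which our comments refer.

## 2. Method

### 2.1 Background

Let $(W_i,U_i,Y_i,C_i)$, $i=1,\dots,n$, be independent copies of $(W,U,Y,C)$, where
$$Y=W^T\beta+\epsilon .$$
Here $W\in\mathbb R^q$ is the covariate, $U$ is an auxiliary variable, and $C\in\{0,1\}$ indicates whether $Y$ is observed. The nuisance functions are
$$\delta=\mathbb P(C=1\mid W),\qquad \mu=\mathbb E[Y\mid W],\qquad \nu=\mathbb E[Y\mid W,U].$$
As in Moon et al. (2025, Remark 2.6), their estimates $\hat\delta(W)>0$, $\hat\mu(W)$ and $\hat\nu(W,U)$ are fitted on an independent training sample, which may change with $n$. A subscript $i$ denotes evaluation at the $i$th observation.

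The pseudo-outcome and the augmented doubly robust estimator are
$$\hat Y=\hat\nu+\frac{C}{\hat\delta}(Y-\hat\nu),\qquad \hat\beta_{UW}=Q_n^{-1}\frac1n\sum_{i=1}^nW_i\hat Y_i,\qquad Q_n=\frac1n\sum_{i=1}^nW_iW_i^T .$$
With residuals $\hat e_i=\hat Y_i-W_i^T\hat\beta_{UW}$, the covariance estimator is
$$\hat\Sigma_{UW}=Q_n^{-1}\hat\Omega\,Q_n^{-1},\qquad \hat\Omega=\frac1n\sum_{i=1}^n\hat e_i^2\,W_iW_i^T .$$
Using $\hat\mu$ instead of $\hat\nu$ gives the unaugmented estimator $\hat\beta_W$. All estimators may be defined arbitrarily when $Q_n$ is singular.

### 2.2 A product representation for $\hat\beta_{UW}$

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\mathbb E_*$ for expectation given the training sample, and $\|f\|_p=(\mathbb E_*|f|^p)^{1/p}$. The two nuisance errors are
$$a=\delta/\hat\delta-1,\qquad b=\hat\nu-\nu .$$
For $Z_n\ge0$ and $t>0$, Markov's inequality gives $\mathbb P(Z_n>t)\le\mathbb E\min\{1,\mathbb E_*Z_n/t\}$. Hence, by bounded convergence,
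$$\mathbb E_*Z_n=o_{\mathbb P}(1)\quad\Longrightarrow\quad Z_n=o_{\mathbb P}(1).\tag{1}$$

**Assumption 2.1.** For some constants $c\in(0,1]$ and $M,K<\infty$, the following hold almost surely.

- (a) Missing at random: $Y\perp C\mid(W,U)$.
- (b) Propensity: $\mathbb P(C=1\mid W,U)=\delta(W)\ge c$.
- (c) Noise: $\mathbb E[\epsilon\mid W]=0$, $\mathbb E\epsilon^2<\infty$ and $|Y-\nu|\le M$.
- (d) Covariate: $|W|\le K$, and $Q=\mathbb E[WW^T]$ is invertible.

Define the weighting errors and the imputation errors by
$$A=\frac C\delta-1,\qquad \hat A=\frac C{\hat\delta}-1=A+\frac C\delta a,\qquad B=Y-\nu,\qquad \hat B=Y-\hat\nu=B-b.\tag{2}$$
Then $\hat Y=Y+\hat A\hat B$, and therefore
$$\hat\beta_{UW}-\beta=Q_n^{-1}\frac1n\sum_{i=1}^nW_i(\epsilon_i+\hat A_i\hat B_i).\tag{3}$$
By the law of large numbers, $Q_n$ is invertible with probability tending to one, and $Q_n^{-1}\xrightarrow{P}Q^{-1}$.

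Parts (a) and (b) give $\mathbb P(C=1\mid W,U,Y)=\delta(W)$, that is, $C\perp(U,Y)\mid W$. Consequently,
$$(A,\hat A)\ \text{ is independent of }\ (\epsilon,B,\hat B),\ \text{ given $W$ and the training sample.}\tag{4}$$
Directly from the definitions,
$$|A|\le\frac1c,\qquad \mathbb E[A\mid W]=\mathbb E[B\mid W]=0,\qquad \mathbb E[A^2\mid W]=\frac1\delta-1,\qquad \mathbb E_*[\hat A\mid W]=a.\tag{5}$$

The first consequence of this representation is consistency. The main theorem does not depend on it.

**Theorem 2.2 (Double robustness).** *Let Assumption 2.1 hold. If one of $\|a\|_2$ and $\|b\|_2$ is $o_{\mathbb P}(1)$ and the other is $O_{\mathbb P}(1)$, then $\hat\beta_{UW}\xrightarrow{P}\beta$.*

The $O_{\mathbb P}(1)$ condition is absent from the original statement, and Remark 2.5 shows that some such condition is needed. The main theorem requires no change.

**Theorem 2.3 (Asymptotic normality; Moon et al., 2025).** *Let Assumption 2.1 hold, and suppose that*
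$$\|a\|_2=o_{\mathbb P}(1),\qquad \|b\|_2=o_{\mathbb P}(1),\qquad \|ab\|_2=o_{\mathbb P}(n^{-1/2}).$$
*Then*
$$\sqrt n(\hat\beta_{UW}-\beta)\xrightarrow{D}\mathcal N(0,\Sigma_{UW})\qquad\text{and}\qquad\hat\Sigma_{UW}\xrightarrow{P}\Sigma_{UW},$$
*where $\Sigma_{UW}=Q^{-1}\Omega Q^{-1}$ and*
$$\Omega=\mathbb E\Big[\Big\{\epsilon^2+\Big(\frac1\delta-1\Big)(Y-\nu)^2\Big\}WW^T\Big].$$

Applying this theorem with and without the auxiliary variable shows how much augmentation gains.

**Theorem 2.4 (Moon et al., 2025).** *Let Assumption 2.1 hold. Suppose that $Y-\mu$ is bounded and that the three rate conditions of Theorem 2.3 hold with $\hat\mu-\mu$ in place of $b$. Then $\sqrt n(\hat\beta_W-\beta)\xrightarrow{D}\mathcal N(0,\Sigma_W)$, where*
$$\Sigma_W-\Sigma_{UW}=Q^{-1}\,\mathbb E\Big[\Big(\frac1\delta-1\Big)(\nu-\mu)^2WW^T\Big]Q^{-1}$$
*is positive semidefinite.*

**Remark 2.5.** Consistency of one nuisance estimate is not enough if the other is unrestricted. Take $W=1$, $Y=U=0$, $\hat\delta=\delta=1/2$ and $\hat\nu=n$. Assumption 2.1 holds, $a=0$ and $\beta=0$. Yet $\hat\beta_{UW}=\sum_{i=1}^n(1-2C_i)$ is an odd integer for every odd $n$.

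**Remark 2.6.** The proof of Theorem 2.3 permits two relaxations at no extra cost.

First, the bound $|B|\le M$ serves only to give $\mathbb EB^2<\infty$ and $\|aB\|_2\le M\|a\|_2$. Since $a$ is a function of $W$, it suffices that $\mathbb E[B^2\mid W]\le M^2$. This admits Gaussian residuals.

Second, by (6) and (7) below, the product condition can be weakened to
$$\|ab\|_2=o_{\mathbb P}(1),\qquad \big\|a\,\mathbb E_*[b\mid W]\big\|_1=o_{\mathbb P}(n^{-1/2}).$$
The rate requirement thus concerns the imputation error only after the auxiliary variable has been averaged out.

## 3. Discussion

The ingredients of our proof are classical. The simplification comes from removing three pieces of work found in the earlier arguments.

1. The sample remainder is never split. Moon et al. (2025) analyze three sums, and the general treatments separate empirical process terms from a bias term. Here the bias is a product of two conditional means, and the single identity (8) accounts for the whole remainder.
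2. Covariance consistency needs no further moment bound. The quantity in (8) also controls the distance between the estimated and the oracle residuals. Since $(v^T\hat\Omega v)^{1/2}$ is a Euclidean length, the triangle inequality replaces the expansion of squared residuals.
3. No general framework has to be verified. There is no orthogonality derivative, no nuisance realization set and no Berry–Esseen bound.

The general theorems cover many more estimators, but those closest to this problem do not contain Theorem 2.3 as stated. The covariance results of Chernozhukov et al. (2018) and Semenova and Chernozhukov (2021) assume more than two moments. That of Chernozhukov, Newey and Singh (2023) uses a fourth moment and bounded estimated weights. Here $\epsilon$ may have only two moments, and $1/\hat\delta$ may be unbounded.

The proof also repairs one step of the original covariance argument. The residual decomposition there has $-a_ib_i$ where the variable $D_i$ of Appendix A.2 belongs. The two have the same conditional mean but are not equal: if $\hat\delta=\delta$, then $ab=0$ while $D=-Ab$.

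Cross-fitting with a fixed number of folds is covered as well, provided each fit meets the rate conditions. Part 1 of Appendix A.2 applies to each fold's contribution to $S_n$ and $V_n$, and Parts 2 and 3 are unchanged. Like the original theorem, the argument does not cover nuisance functions fitted and evaluated on the same observations.

## Appendix A. Proof

Calculations under $\mathbb E_*$ are made on the event that the nuisance norms in the hypotheses are finite. This event depends only on the training sample, and its probability tends to one.

### A.1 Proof of Theorem 2.2

By (2),
$$\epsilon+\hat A\hat B=\zeta-\frac C\delta ab,\qquad\text{where}\quad \zeta=\epsilon+A\hat B+(\hat A-A)B .$$
By (4) and (5), $\mathbb E_*[\zeta\mid W]=0$. Also $|\zeta|\le|\epsilon|+(M+|b|+M|a|)/c$, so $\|\zeta\|_2=O_{\mathbb P}(1)$. Given the training sample, the vectors $W_i\zeta_i$ are i.i.d. and centered. The Cauchy–Schwarz inequality therefore gives
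$$\mathbb E_*\Big|\frac1n\sum_{i=1}^nW_i(\epsilon_i+\hat A_i\hat B_i)\Big|\le\frac{K\|\zeta\|_2}{\sqrt n}+\frac Kc\|a\|_2\|b\|_2=o_{\mathbb P}(1).$$
Now apply (1) and (3). ∎

### A.2 Proof of Theorem 2.3

Write $\epsilon+\hat A\hat B=\xi+D$, where $\xi=\epsilon+AB$ and $D=\hat A\hat B-AB$. Set
$$S_n=\frac1{\sqrt n}\sum_{i=1}^nW_iD_i,\qquad V_n=\frac1n\sum_{i=1}^n|W_iD_i|^2 .$$

**Part 1: the remainder.** Since $D=(\hat A-A)B-\hat Ab$, (2) and (5) give
$$c\|D\|_2\le\|aB\|_2+\|b\|_2+\|ab\|_2=o_{\mathbb P}(1).\tag{6}$$
By (4) and (5),
$$\mathbb E_*[D\mid W]=\mathbb E_*[\hat A\mid W]\;\mathbb E_*[\hat B\mid W]=-a\,\mathbb E_*[b\mid W],\tag{7}$$
so $|\mathbb E_*[WD]|\le K\|ab\|_1=o_{\mathbb P}(n^{-1/2})$. Given the training sample, the vectors $W_iD_i$ are i.i.d., and hence
$$\mathbb E_*\big[|S_n|^2+V_n\big]=2\|WD\|_2^2+(n-1)\,|\mathbb E_*[WD]|^2=o_{\mathbb P}(1).\tag{8}$$
By (1), both $S_n$ and $V_n$ are $o_{\mathbb P}(1)$.

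**Part 2: limiting distribution.** By (4) and (5),
$$\mathbb E[\xi\mid W]=0,\qquad \mathbb E[\xi^2\mid W]=\mathbb E[\epsilon^2\mid W]+\Big(\frac1\delta-1\Big)\mathbb E[B^2\mid W].$$
Thus $W\xi$ has mean zero and finite covariance $\Omega$. By (3), the central limit theorem and Slutsky's lemma,
$$\sqrt n(\hat\beta_{UW}-\beta)=Q_n^{-1}\Big(\frac1{\sqrt n}\sum_{i=1}^nW_i\xi_i+S_n\Big)\xrightarrow{D}\mathcal N(0,Q^{-1}\Omega Q^{-1}).$$

**Part 3: variance consistency.** The residuals are $\hat e_i=\xi_i+D_i-W_i^T(\hat\beta_{UW}-\beta)$. For a unit vector $v$, the number $(v^T\hat\Omega v)^{1/2}$ is the length of $(n^{-1/2}\hat e_i\,v^TW_i)_{i\le n}$. The triangle inequality in $\mathbb R^n$ gives
$$\bigg|(v^T\hat\Omega v)^{1/2}-\Big\{\frac1n\sum_{i=1}^n(\xi_i\,v^TW_i)^2\Big\}^{1/2}\bigg|\le V_n^{1/2}+K^2|\hat\beta_{UW}-\beta|=o_{\mathbb P}(1).$$
The average in braces tends to $v^T\Omega v$ by the law of large numbers. Hence $v^T\hat\Omega v\xrightarrow{P}v^T\Omega v$ for every $v$, and $\hat\Omega\xrightarrow{P}\Omega$ by polarization. Therefore $\hat\Sigma_{UW}\xrightarrow{P}\Sigma_{UW}$. ∎

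### A.3 Proof of Theorem 2.4

Since $C\perp Y\mid W$ and $Y-\mu$ is bounded, Assumption 2.1 still holds when $U$ is replaced by a constant. This turns $\nu$ into $\mu=W^T\beta$ and $B$ into $\epsilon$. Theorem 2.3 then gives the normal limit, with
$$\Sigma_W=Q^{-1}\,\mathbb E\Big[\Big\{\epsilon^2+\Big(\frac1\delta-1\Big)\epsilon^2\Big\}WW^T\Big]Q^{-1}.$$
In the original model, $\epsilon=B+(\nu-\mu)$ and $\mathbb E[B\mid W,U]=0$. Thus $\mathbb E[\epsilon^2-B^2\mid W,U]=(\nu-\mu)^2$, and subtracting $\Sigma_{UW}$ gives the stated formula. The difference is positive semidefinite because $\delta\le1$. ∎
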